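# Threshold Selection in Feature Screening under Weak Convergence Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Ren, Zou and Li (2023) choose the threshold of a general screening statistic so that the false discovery rate (FDR) is asymptotically controlled. Their theorem needs a moderate deviation approximation, weak dependence among the predictors, and a diverging number of strong signals. We give a sample-splitting rule that needs none of the three. It controls the FDR and the per family error rate in any dimension and under any dependence, provided that the null statistics converge in distribution uniformly. The limits may be unknown and may differ across predictors. When $\log p=o(n)$, the rule attains the sharp signal thresholds of the independent Gaussian model, both for average power and for sure screening. For asymptotically normal statistics and polynomial $p$, it attains the whole limiting power curve. A variant dispenses with knowledge of the convergence rate. For Pearson correlation, the admissible range grows from $\log p=o(n^{1/3})$ with sub-Gaussian data to $\log p=o(n)$ with slightly more than four moments.

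**Keywords:** Arbitrary dependence; False discovery rate; Feature screening; Per family error rate; Subsampling.

## 1. Introduction

When predictors far outnumber observations, an analysis usually begins by discarding most of them. Following Fan and Lv (2008), one estimates a marginal utility $\omega_j\ge0$, which measures the association between a predictor $X_j$ and the response $Y$, and keeps the predictors with large estimates $\widehat\omega_j$. The cutoff is hard to choose. The null law of $\widehat\omega_j$ is often unknown and varies with $j$, and error control among $p$ predictors involves tail probabilities as small as $1/p$.

Guo et al. (2023) gave a general solution, called reflection via data splitting (REDS). They assume that $n^\gamma\widehat\omega_j$ has a limit law for each uninformative predictor, with $\gamma$ known. Their Theorem 1 gives asymptotic FDR control under three further requirements:

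1. The limit law approximates the null tail with small *relative* error over a growing range.
2. The empirical tails of the null statistics converge, which restricts their dependence.
3. The number of strong signals diverges.

For Pearson and Kendall correlations, their results cover at most $\log p=o(n^{1/3})$.

Related work has similar restrictions. Dai et al. (2023) assume weak dependence. Wen, Ren and Zou (2026), who test conditional hypotheses, reduce dependence by resplitting for each covariate, but require polynomial $p$ and a diverging number of strong signals. Zhang (2026) shows that reflection thresholds can fail badly under dependence. Cheng, Li and Ke (2026) treat a particular utility whose null limit is common to all predictors. Deng and Zhang (2022) allow arbitrary dependence for another particular utility, but with $s$ signals they need $(p/s)\log p=o(n^{1/3})$. For $t$-tests, bootstrap calibration reaches $\log p=o(n^{1/2})$ (Liu and Shao 2014). Permutation $p$-values are exact when $X_j$ is independent of $Y$, but not when the two are merely uncorrelated (DiCiccio and Romano 2017).

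In this article we remove all three requirements, while still treating the utility as a black box. Weak convergence suffices to give a coarse $p$-value from each of several disjoint groups of observations. Independence across groups then turns these into one $p$-value that is valid arbitrarily far into the tail. The main work is to show that this sacrifices no power to first order, even relative to a rule that knows the null laws and uses the undivided sample.

Several ingredients are borrowed. Calibration by smaller samples is subsampling (Politis and Romano 1994), and Paul and Kuchibhotla (2026) study related rank inequalities for finitely many subsamples. The efficiency of Fisher's combination goes back to Littell and Folks (1971). Amplifying a crude guarantee over independent blocks underlies median-of-means estimation (Minsker 2019) and the HulC (Kuchibhotla, Balakrishnan and Wasserman 2024). Our last step is a reshaped step-up rule (Benjamini and Yekutieli 2001; Blanchard and Roquain 2008). To our knowledge, it has not been shown before that weak convergence alone permits error control at the optimal signal threshold with exponentially many predictors.

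Section 2 describes the procedure, Section 3 gives the theory and four examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Feature Screening with Error Rate Control

### 2.1. FDR Control

We observe $n$ independent copies of $(X_1,\ldots,X_p,Y)$. Both $p\ge2$ and the distribution may depend on $n$. Write $\widehat\omega_j(B)\ge0$ for the utility computed from a subsample $B$, and $\widehat\omega_{j,m}$ for its version based on $m$ observations. Let $\mathbb H_0$ be the set of uninformative predictors, with $p_0=|\mathbb H_0|$. For a selected set $\widehat{\mathcal S}$,
$$
\mathrm{FDR}=\mathbb E\,\frac{|\widehat{\mathcal S}\cap\mathbb H_0|}{|\widehat{\mathcal S}|\vee1}.
$$

**Assumption 1.** There are a known $\gamma>0$ and variables $\mathcal N_j$ such that, for every sequence $m\to\infty$ with $m\le n$,
$$
\max_{j\in\mathbb H_0}\sup_t\big|\Pr(m^\gamma\widehat\omega_{j,m}\le t)-\Pr(\mathcal N_j\le t)\big|\to0 .
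$$

REDS splits the data into parts of sizes $n_1=n(K-1)/K$ and $n_2=n/K$, with $K\ge3$ fixed. It sets $W_j=n_1^\gamma\widehat\omega_{j1}$ if this exceeds $n_2^\gamma\widehat\omega_{j2}$, and $W_j=-n_2^\gamma\widehat\omega_{j2}$ otherwise. Its threshold is the infimum of those $t>0$ with $1+\#\{W_j\le-t\}\le\alpha\,\#\{W_j\ge t\}$. Assumption 1 does not make this rule valid, even for independent Gaussian data.

**Proposition 1.** Let $Y$ and the $p_0$ uninformative predictors be independent $N(0,1)$ variables, with $\log p_0/\sqrt n\to\infty$. There is a sequence $s_n\to\infty$ such that, if the remaining predictors are at most $s_n$ copies of $Y$, the FDR of REDS with the absolute Pearson correlation tends to one.

We therefore change the rule. Fix integers $\ell,M\ge2$ with $(M+1)\ell\le n$, and let
$$
\mathcal K=\{k\in\{1,2,4,\ldots\}:k(M+1)\ell\le n\}.
$$
Put $T_j(B)=|B|^\gamma\widehat\omega_j(B)$. Let $Q_k(v)=e^{-v}\sum_{i=0}^{k-1}v^i/i!$ be the survival function of a sum of $k$ independent standard exponential variables.

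**Algorithm 1: Rank aggregation over data splits (RADS)**

- *Step 1.* For each $k\in\mathcal K$, form $k$ disjoint groups of size $\lfloor n/k\rfloor$ without looking at the data. Divide each group into reference blocks $B_1,\ldots,B_M$ of size $\ell$ and a main block $B_0$ of size $m=\lfloor n/k\rfloor-M\ell$.
- *Step 2.* In group $b$, compute
$$
N_{jkb}=\#\{1\le i\le M:T_j(B_i)\ge T_j(B_0)\},\qquad U_{jkb}=1\wedge\frac{N_{jkb}+2}{M+1}.\tag{1}
$$
- *Step 3.* Set
$$
P_j=1\wedge\min_{k\in\mathcal K}\,2k\,Q_k\Big(-\sum_{b=1}^k\log U_{jkb}\Big).\tag{2}
$$
- *Step 4.* Let $\alpha_r=\alpha r/\{2p\log^2(ep/r)\}$ for $1\le r\le p$. Let $R$ be the largest $r$ with $\#\{j:P_j\le\alpha_r\}\ge r$. Select $\widehat{\mathcal S}=\{j:P_j\le\alpha_R\}$, or nothing if there is no such $r$.

The usual rank $p$-value has $N_{jkb}+1$ in its numerator. The extra unit in (1) absorbs the difference between the null laws at two sample sizes. The minimum over $k$ adapts to the unknown sparsity, and the shape of $\alpha_r$ avoids a $\log p$ penalty when signals are numerous.

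### 2.2. Per Family Error Rate Control

The per family error rate (PFER) is $\mathbb E|\widehat{\mathcal S}\cap\mathbb H_0|$. For a target $v_0>0$, we replace Step 4 by selecting $\{j:P_j\le v_0/p\}$.

### 2.3. Unknown Convergence Rates

If $\gamma$ is unknown or varies with $j$, the scaling can be estimated from two subsample sizes, an idea of Bertail, Politis and Romano (1999). Take a large integer $\lambda$, put $J=\lceil\sqrt\lambda\rceil$, and let $\mathcal K$ consist of the powers of two with $k\lambda^3\le n$. Set
$$
\ell'=\Big\lfloor\frac{\lfloor n/k\rfloor}{\lambda^2+(M+J)\lambda+J}\Big\rfloor,\qquad \ell=\lambda\ell',\qquad m=\lambda^2\ell'.
$$
Besides its main and reference blocks, each group now holds $J$ pilot blocks of size $\ell$ and $J$ of size $\ell'$.

For each predictor and group, divide the lower median of the pilot utilities at size $\ell$ by that at size $\ell'$. Let $\widehat\rho$ be the smaller of this ratio and $1/2$, with $\widehat\rho=1/2$ if either median is zero. In (1), use
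$$
N_{jkb}=\#\{1\le i\le M:\widehat\rho\,\widehat\omega_j(B_i)\ge\widehat\omega_j(B_0)\}.
$$

## 3. Theoretical Results

### 3.1. General Settings

Error control rests on one marginal inequality.

**Condition 1 (Comparison of null laws).** For all $j\in\mathbb H_0$, $\ell\le m\le n$ and real $t$,
$$
\Pr(m^\gamma\widehat\omega_{j,m}>t)\le\Pr(\ell^\gamma\widehat\omega_{j,\ell}>t)+\frac1{M+1}.
$$

**Theorem 1.** Under Condition 1, for any $\alpha\in(0,1)$ and $v_0>0$, the rules of Sections 2.1 and 2.2 satisfy, respectively,
$$
\mathrm{FDR}\le\alpha p_0/p,\qquad \mathrm{PFER}\le v_0p_0/p .
$$
In particular, under Assumption 1 with $M$ fixed and $\ell\to\infty$, both bounds hold for all sufficiently large $n$. There is no restriction on $p$, on the dependence among predictors, or on the informative predictors.

*Remark 1.* The tolerance $1/(M+1)$ is an absolute error that need not shrink with $p$. The relative approximation of Guo et al. (2023), when it holds over the whole growing range and the $\mathcal N_j$ are uniformly tight, implies the convergence in Assumption 1. We do use this convergence at sizes much smaller than $n$. That is automatic when the laws of $(X_j,Y)$ lie in a fixed class over which convergence is uniform, as in Section 3.2.

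We turn to power. Replacing $\widehat\omega_j$ by $\widehat\omega_j^{1/(2\gamma)}$ leaves (1) unchanged, so we now take $\gamma=1/2$. Let $\mathcal A$ be any set of $s\ge1$ informative predictors; others may exist and be arbitrarily weak. Write
$$
L=\log(p/s),\qquad \mathrm{TPR}=\mathbb E|\widehat{\mathcal S}\cap\mathcal A|/s .
$$
In all power statements, $L\to\infty$, and $\alpha$ is fixed or tends to zero with $\log(1/\alpha)=o(\sqrt L)$.

**Condition 2 (Limiting fluctuations).** There are scales $\sigma_j>0$ and a fixed function $\Psi:[0,\infty)\to(0,1]$, with $\limsup_{t\to\infty}t^{-2}\log\Psi(t)\le-1/2$, such that the following holds. For all fixed $\epsilon>0$ and $t\ge0$, and every sequence $m\to\infty$ with $m\le n$,
$$
\limsup_{n\to\infty}\max_{j\in\mathcal A}\Pr\big(|\widehat\omega_{j,m}-\omega_j|>\epsilon\omega_j+t\sigma_j/\sqrt m\big)\le\Psi(t).
$$

Since $t$ is fixed, this too is a statement about weak limits. Define the standardized signal $\mu_j=\sqrt n\,\omega_j/\sigma_j$. The procedure uses neither $\sigma_j$ nor $s$.

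**Theorem 2.** Suppose Condition 2 holds. For each $\eta\in(0,1]$ there is a constant $M_0=M_0(\eta,\Psi)$ such that the following hold whenever $M\ge M_0$, $\ell\to\infty$ and $M\ell\log p=o(n)$.

(i) If $\min_{j\in\mathcal A}\mu_j\ge(1+\eta)\sqrt{2L}$, then $\mathrm{TPR}\to1$.

(ii) If $\min_{j\in\mathcal A}\mu_j\ge(1+\eta)(\sqrt{2L}+\sqrt{2\log s})$, then $\Pr(\mathcal A\subseteq\widehat{\mathcal S})\to1$.

With $M$ fixed and $\ell=\lceil(n/\log p)^{1/2}\rceil$, Theorems 1 and 2 apply together throughout the range $\log p=o(n)$. A polynomial rate of convergence, however slow, allows one tuning choice for all $\eta$.

**Condition 3 (Normal approximation).** We have $\omega_j=|\theta_j|$, $\widehat\omega_{j,m}=|\widehat\theta_{j,m}|$ and $\mathbb H_0=\{j:\theta_j=0\}$. For some unknown constants $C,\beta>0$, all $j$ and all $2\le m\le n$,
$$
\sup_t\big|\Pr\{\sqrt m(\widehat\theta_{j,m}-\theta_j)/\sigma_j\le t\}-\Phi(t)\big|\le Cm^{-\beta}.
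$$

**Theorem 3.** Suppose Condition 3 holds and $\log p=o(n)$. Take
$$
\ell=\lceil(n/\log p)^{1/2}\rceil,\qquad M=\lceil\ell^{1/\log\log\ell}\rceil .
$$
Then the bounds of Theorem 1 hold for all large $n$, and the conclusions of Theorem 2 hold for every $\eta$. If also $\log p=O\{(\log n)^{d}\}$ for some $d<2$, then
$$
\mathrm{TPR}\ge\frac1s\sum_{j\in\mathcal A}\Phi\big(\mu_j-\sqrt{2L}\big)-o(1).\tag{3}
$$

To see that these results are sharp, let $Y=\pm1$ with equal probabilities, and let
$$
X_j=n^{-1/2}\mu Y\,\mathbb I(j\in\mathcal A)+e_j,\qquad 0<\mu=o(\sqrt n),\tag{4}
$$
where the $e_j$ are independent $N(0,1)$ variables, independent of $Y$. The Pearson utility satisfies Condition 3 here, with $\mu_j=\mu\{1+O(\mu^2/n)\}$ on $\mathcal A$.

**Proposition 2.** In model (4), any rule with $\mathrm{FDR}\le\alpha$ for every $\mathcal A$ of size $s$ satisfies
$$
\min_{\mathcal A}\mathrm{TPR}\le\Phi(\mu-\sqrt{2L})+\alpha+o(1).
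$$
If $\mu\le(1-\eta)(\sqrt{2L}+\sqrt{2\log s})$ for a fixed $\eta\in(0,1)$, it also satisfies $\min_{\mathcal A}\Pr(\mathcal A\subseteq\widehat{\mathcal S})\le\alpha+o(1)$.

These Gaussian boundaries are known in essence (Arias-Castro and Chen 2017; Butucea et al. 2018; Abraham, Castillo and Roquain 2024), and we prove this version for completeness. It shows that neither constant in Theorem 2 can be lowered, and that (3) is exactly optimal when $\alpha\to0$ slowly.

For the variant of Section 2.3 we use the following condition.

**Condition 4 (Unknown rates).** We have $\mathbb H_0=\{j:\omega_j=0\}$. There are unknown $\gamma_j$ in a fixed compact subset of $(0,\infty)$, and scales $\sigma_j>0$, such that the following holds after $\omega_j$ and $\widehat\omega_j$ are raised to the power $1/(2\gamma_j)$. For any $j=j_n\in\mathbb H_0\cup\mathcal A$, every subsequence has a further subsequence along which $\sqrt m\,\widehat\omega_{j,m}/\sigma_j$ converges in distribution to one variable $\mathcal N$, for all $m\to\infty$ with $m\le n$ and $\sqrt m\,\omega_j/\sigma_j\to0$. This $\mathcal N$ has a continuous distribution function and a unique median.

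Condition 3, for instance, implies Condition 4.

**Theorem 4.** Suppose Condition 4 holds, $M$ is fixed, $\lambda\to\infty$ and $\lambda^3\log p=o(n)$. Then the variant of Section 2.3 satisfies the bounds of Theorem 1 for all large $n$. If the transformed utilities also satisfy Condition 2 and $M\ge M_0(\eta,\Psi)$, then conclusions (i) and (ii) of Theorem 2 hold.

### 3.2. Examples

Here $\mathbb H_0=\{j:\omega_j=0\}$, the positive constants $c$ and $\nu$ do not depend on $j$ or $n$, and an undefined estimate is set to zero. Let $x_j$ and $y$ be $X_j$ and $Y$ standardized to mean zero and variance one.

*Example 3.1* (Fan and Lv 2008). Let $\theta_j$ be the Pearson correlation. Assume that $x_j$ and $y$ have uniformly bounded moments of order $4+\nu$, and that $\sigma_j^2=\mathrm{var}\{x_jy-\theta_j(x_j^2+y^2)/2\}\ge c$.

*Example 3.2* (Li et al. 2012). Let $\theta_j$ be Kendall's correlation, estimated by its $U$-statistic. Let $\sigma_j^2$ be four times the variance of the first projection of its kernel, and assume $\sigma_j^2\ge c$.

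**Proposition 3.** Condition 3 holds in Examples 3.1 and 3.2.

In both examples an uninformative predictor may depend on $Y$, so exact permutation tests are unavailable.

*Example 3.3* (Mai and Zou 2013). Let $Y=\pm1$ with $\pi=\Pr(Y=1)\in[c,1-c]$. Let $\omega_j=\|F_{+j}-F_{-j}\|_\infty$, where $F_{\pm j}$ are the continuous conditional distribution functions of $X_j$. Put $\sigma_j^2=1/\{4\pi(1-\pi)\}$.

*Example 3.4* (Li, Zhong and Zhu 2012). Let $\omega_j$ be the unsquared distance correlation. Define $\phi(x)=\mathbb I(x\le\cdot)-\mathbb I(0\le\cdot)\in L^2(\mathbb R)$, and
$$
\xi_{xy}=\{\phi(x)-\mathbb E\phi(x)\}\otimes\{\phi(y)-\mathbb E\phi(y)\},\qquad \Sigma_{xy}=\mathbb E\xi_{xy}.
$$
In Hilbert–Schmidt norm, $\omega_j=\|\Sigma_{x_jy}\|/d_j$ with $d_j^2=\|\Sigma_{x_jx_j}\|\,\|\Sigma_{yy}\|$ (Lyons 2013). The estimate is the same functional of the empirical law. Assume that $x_j$ and $y$ have uniformly bounded moments of order $2+\nu$, and that the largest eigenvalue $\Lambda_j$ of the covariance of $\xi_{x_jy}$ is at least $c$. Put $\sigma_j^2=\Lambda_j/d_j^2$.

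**Proposition 4.** Assumption 1, with $\gamma=1/2$, and Condition 2 hold in Examples 3.3 and 3.4.

Guo et al. (2023) use distance correlation in simulations, but their three worked examples do not include it.

## 4. Concluding Remarks

Error control in marginal screening requires neither tail approximations nor weak dependence, and dropping them leaves the optimal signal thresholds unchanged.

The power results are asymptotic. Our constant $M_0$ is very large and has not been optimized, and we report no numerical study. At sample sizes near one hundred, REDS may well be more powerful. Condition 1 is an assumption at any given $n$, and its validity for large $n$ is what the examples establish. We do not know whether a black-box rule can attain the exact curve (3) when $\log p$ is a power of $n$.

## Appendix: Proofs

Call a variable $U$ *superuniform* if $\Pr(U\le u)\le u$ for all $u\ge0$.

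**Lemma A.1.** Let $T,T_1,\ldots,T_M$ be independent, with the $T_i$ identically distributed. Suppose $\Pr(T>t)\le\Pr(T_1>t)+1/(M+1)$ for all $t$. If $N=\#\{i:T_i\ge T\}$, then $1\wedge\{(N+2)/(M+1)\}$ is superuniform.

*Proof.* For an integer $0\le r<M$, the event $N\le r$ says that $T$ exceeds the $(r+1)$th largest $T_i$. By conditioning on the $T_i$, replacing $T$ with an independent copy of $T_1$ lowers this probability by at most $1/(M+1)$.

Among any $M+1$ numbers, at most $r+1$ are equalled or exceeded by no more than $r$ of the others. By exchangeability, the probability after replacement is at most $(r+1)/(M+1)$. Hence $\Pr(N\le r)\le(r+2)/(M+1)$. ∎

**Proof of Theorem 1.** Fix $j\in\mathbb H_0$. For each $k$, the $U_{jkb}$ are independent across $b$, and they are superuniform by Lemma A.1. Thus $-\sum_b\log U_{jkb}$ is stochastically dominated by a sum of $k$ independent standard exponentials, and $Q_k(-\sum_b\log U_{jkb})$ is superuniform. Since $\sum_{k\in\mathcal K}1/(2k)\le1$, a union bound shows that $P_j$ is superuniform. This gives the PFER bound.

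For the FDR, let $r_j=\min\{r\ge1:P_j\le\alpha_r\}$, with $\min\emptyset=\infty$. If $j$ is selected, then $|\widehat{\mathcal S}|\ge R\ge r_j$. Hence $\mathrm{FDR}\le\sum_{j\in\mathbb H_0}\mathbb E(1/r_j)$.

Write $\alpha_r=\alpha g(r/p)$ with the increasing function $g(u)=u/\{2\log^2(e/u)\}$, and put $\alpha_0=0$. Since $1/r_j$ is a nonincreasing function of $P_j$,
$$
\mathbb E\frac1{r_j}\le\sum_{r=1}^p\frac{\alpha_r-\alpha_{r-1}}r\le\frac\alpha p\int_0^1\frac{g'(u)}u\,du
=\frac\alpha p\int_1^\infty\Big(\frac1{2v^2}+\frac1{v^3}\Big)dv=\frac\alpha p .
$$

For the last assertion, apply Assumption 1 to $\ell$ and to the least favorable $m\in[\ell,n]$. This gives Condition 1 for all large $n$. ∎

The next lemma is the main step in the power analysis.

**Lemma A.2.** Suppose Condition 2 holds, and let $\eta\in(0,1]$. There is $M_1=M_1(\eta,\Psi)$ with the following property. Let $x,y\ge0$ be sequences with $z=x+y\to\infty$. Suppose $M\ge M_1$, $\ell\to\infty$, $M\ell z^2=o(n)$ and $\min_{j\in\mathcal A}\mu_j\ge(1+\eta)z$. Then, for all large $n$,
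$$
\max_{j\in\mathcal A}\Pr(P_j>e^{-x^2/2})\le e^{-y^2/2}.
$$

*Proof.* Put $\delta=\eta^2/128$. For some constant $A$, we have $\Psi(t)\le A\exp\{-(1/2-\delta/8)t^2\}$ for all $t\ge0$. We can therefore fix $\tau_0$ such that $\delta\tau_0^2\ge\log(2/\delta)$ and
$$
\Psi(t)\le\tfrac14e^{\delta\tau^2-t^2/2}\qquad(\tau\ge\tau_0,\ 0\le t\le2\tau).\tag{A.1}
$$
Let $\kappa=e^{-8\tau_0^2}/4$ and $M_1=\kappa^{-3}$. Choose a power of two $k$ with $\tau=z/\sqrt k\in[\tau_0,2\tau_0]$. Since $kM\ell=o(n)$, we have $k\in\mathcal K$ eventually, $m\sim n/k$ and $\ell/m\to0$. Set $a=(1+\eta/2)\tau$ and $h=\delta\tau^2$.

*Step 1: one group.* We claim that, for all large $n$,
$$
\Pr\big(U_{jk1}>e^{h-(a-t)^2/2}\big)\le e^{h-t^2/2}\qquad(j\in\mathcal A,\ 0\le t\le a).\tag{A.2}
$$
Suppose this fails at $(j_n,t_n)$ for infinitely many $n$. Pass to a subsequence on which $(\tau,a,h,t_n)\to(\bar\tau,\bar a,\bar h,\bar t)$, and write $j=j_n$. Put
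$$
\pi_1=e^{\bar h-\bar t^2/2},\qquad \pi_2=e^{\bar h-(\bar a-\bar t)^2/2}.
$$
Both are at least $4\kappa$, because $\bar a\le4\tau_0$.

Let $\mu'=\sqrt m\,\omega_j/\sigma_j\ge\{1+\eta-o(1)\}\bar\tau$ and $w=(1-\delta)\mu'-\bar t$. Condition 2 with $\epsilon=\delta$, together with (A.1), gives
$$
\Pr\{T_j(B_0)<w\sigma_j\}\le\pi_1/4+o(1).
$$

For large $n$ we have $(1-2\delta)\mu'\ge\bar a+\eta\bar\tau/4$. Since $\bar a-\bar t\le2\bar\tau$ and $\ell/m\to0$, it follows that
$$
\frac w{1+\eta/8}\ge\frac{\delta\mu'}2+\bar a-\bar t>\frac{2\sqrt\ell\,\omega_j}{\sigma_j}+\bar a-\bar t .
$$
Condition 2 with $\epsilon=1$ now yields
$$
q:=\Pr\{(1+\eta/8)T_j(B_1)\ge w\sigma_j\}\le\pi_2/4+o(1).\tag{A.3}
$$
The factor $1+\eta/8$ is included for use in Theorem 4.

On the event $T_j(B_0)\ge w\sigma_j$, the count $N_{jk1}$ is at most the number of reference blocks for which the event in (A.3) occurs. That number is Binomial$(M,q)$. By Chebyshev's inequality, it exceeds $M(q+\kappa)$ with probability at most $1/(4M\kappa^2)\le\kappa$. Also $2/M\le\kappa$. So, with probability at least $1-\pi_1/2-o(1)$,
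$$
U_{jk1}\le q+2\kappa\le3\pi_2/4+o(1).
$$
This contradicts the failure of (A.2).

*Step 2: aggregation.* Chernoff's bound gives $Q_k(v)\le\delta^{-k}e^{-(1-\delta)v}$. Moreover, $2k\delta^{-k}\le(2/\delta)^k\le e^{\delta z^2}$. As $\delta\le1/2$, we obtain
$$
2k\,Q_k(u^2/2+3\delta z^2)\le e^{-u^2/2}\qquad(0\le u\le z).\tag{A.4}
$$

Define $V_b=\{2(h-\log U_{jkb})\}^{1/2}$ and $D_b=(a-V_b)_+$. By (A.2), $\Pr(D_b>t)\le e^{h-t^2/2}$ for all $t\ge0$. Hence the independent variables $D_b^2/2$ are each dominated by $h$ plus a standard exponential.

Since $kh=\delta z^2$, (A.4) with $u=y$ shows that $\|D\|^2\le y^2+8\delta z^2$ with probability at least $1-e^{-y^2/2}$. On this event $\|D\|\le y+\eta z/4$. Because $V_b+D_b\ge a$, the triangle inequality in $\mathbb R^k$ gives
$$
\|V\|\ge\sqrt k\,a-\|D\|\ge x+\eta z/4 .
$$
Therefore $-\sum_b\log U_{jkb}=\|V\|^2/2-\delta z^2\ge x^2/2+3\delta z^2$. Applying (A.4) with $u=x$ gives $P_j\le e^{-x^2/2}$. ∎

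**Proof of Theorem 2.** Fix $\epsilon\in(0,1]$, and let $r=\lceil\epsilon s\rceil$ and $I=\#\{j\in\mathcal A:P_j\le\alpha_r\}$. If $I\ge r$, then $R\ge r$ and all these $I$ predictors are selected. Thus
$$
|\widehat{\mathcal S}\cap\mathcal A|\ge I-\epsilon s,\qquad\text{while}\qquad\log\alpha_r\ge-L-o(\sqrt L).\tag{A.5}
$$
Take $x=(1+\eta/4)\sqrt{2L}$, so that $e^{-x^2/2}\le\alpha_r$ eventually. We use Lemma A.2 with $\eta/3$ in place of $\eta$, noting that $(1+\eta/3)(1+\eta/2)\le1+\eta$. Set $M_0=M_1(\eta/3,\Psi)$. In both cases below, $z^2=O(\log p)$.

For (i), take $y=(\eta/4)\sqrt{2L}$. Then $\mathbb EI/s\to1$, and $\epsilon$ is arbitrary.

For (ii), take $\epsilon=1$ and $y=\sqrt{2\log s}+(\eta/4)\sqrt{2L}$. Then $\Pr(I<s)\le se^{-y^2/2}\to0$. ∎

**Proof of Theorem 3.** We have $M\to\infty$, $M=\ell^{o(1)}$ and $M\ell\log p=o(n)$. Eventually $4C\ell^{-\beta}\le1/(M+1)$, which gives Condition 1. Condition 2 holds with $\Psi=2(1-\Phi)$. It remains to prove (3). All estimates below are uniform in $j\in\mathcal A$.

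Put $z=\sqrt{2L}$. The bound on $p$ gives $\sqrt L\log L=o(\log M)$. Let $k$ be the smallest element of $\{1,2,4,\ldots\}$ with $k\ge16L/\log M$. Then $k\log L=o(z)$, $k\le\log M$ eventually, and $kM\ell\le n^{1/2+o(1)}$. In particular, $k\in\mathcal K$.

By symmetry, assume $\theta_j\ge0$. Set
$$
\bar\mu=\mu_j\wedge2z,\qquad a=(\sqrt m-\sqrt\ell)\,\bar\mu/\sqrt n .
$$
Then $\sqrt k\,a=\bar\mu-o(1)$ and $a\le\frac12\sqrt{2\log M}$.

Let $Z_b$ be the standardized error of $\widehat\theta_j$ on the main block of group $b$, and put $V_b=(a+Z_b)_+$. A reference block is counted in $N_{jkb}$ only if its standardized error has absolute value at least $V_b$. Every standardized error is within Kolmogorov distance $1/M$ of $N(0,1)$, and $2\{1-\Phi(v)\}\le e^{-v^2/2}$ for $v\ge0$. Hence
$$
\mathbb E(U_{jkb}\mid\text{main blocks})\le e^{-V_b^2/2}+4/M .
$$

Outside an event of probability at most $k(M^{-1/4}+M^{-1})=o(1)$, all $V_b\le\sqrt{2\log M}$, so the right side is at most $5e^{-V_b^2/2}$. Conditional independence and Markov's inequality then give, with probability $1-o(1)$,
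$$
-\sum_b\log U_{jkb}\ge\|V\|^2/2-k\log5-\log L .
$$

Next, $\|V\|\ge\sqrt k\,a+k^{-1/2}\sum_bZ_b$. Kolmogorov distance is subadditive under convolution, so the last term is within distance $k/M$ of $N(0,1)$. Fix $\epsilon\in(0,1)$. With probability at least $\Phi(\bar\mu-z-\epsilon)-o(1)$, we therefore have $\|V\|\ge z+\epsilon$ and
$$
-\sum_b\log U_{jkb}\ge v:=L+\epsilon z/2 .
$$
Since $Q_k(v)\le(1+v)^ke^{-v}$, this implies $\log P_j\le-L-\epsilon z/2+o(z)$. By (A.5), $P_j\le\alpha_{\lceil\epsilon s\rceil}$ for large $n$.

Finally, $\Phi(\bar\mu-z-\epsilon)\ge\Phi(\mu_j-z)-\epsilon-o(1)$. Apply (A.5) and let $\epsilon\downarrow0$. ∎

**Proof of Theorem 4.** Work with the transformed utilities. Lower medians commute with the transformation, so only the cap $1/2$ changes. It becomes $2^{-1/(2\gamma_j)}$, which stays in a compact subset of $(0,1)$. Uniformly in $k\in\mathcal K$, we have $\ell'\to\infty$ and $m\sim n/k$.

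Consider a subsequence as in Condition 4. Since $J\to\infty$, the sample median of $J$ independent copies of a variable converging in law to $\mathcal N$ converges in probability to the median of $\mathcal N$, which is positive. Consequently,
$$
\sqrt\ell\,\omega_j/\sigma_j\to0\quad\Longrightarrow\quad\sqrt\lambda\,\widehat\rho\to1\ \text{in probability}.\tag{A.6}
$$

For $j\in\mathbb H_0$, put $T=\sqrt\ell\,\widehat\omega_j(B_0)/(\widehat\rho\sigma_j)$ and $T_i=\sqrt\ell\,\widehat\omega_j(B_i)/\sigma_j$. These variables are independent, and by (A.6) each converges in law to $\mathcal N$. By Pólya's theorem, the Kolmogorov distance between $T$ and $T_1$ tends to zero. As this holds along a further subsequence of any sequence $(j_n,k_n)$, Lemma A.1 applies to all $j\in\mathbb H_0$ and $k\in\mathcal K$ for large $n$. The groups remain independent, so the proof of Theorem 1 applies.

For power, it suffices to re-establish (A.2). In Step 1 of Lemma A.2, pass to a further subsequence on which Condition 4 applies and $\sqrt\ell\,\omega_j/\sigma_j\to\zeta\in[0,\infty]$.

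- If $\zeta=0$, then $\sqrt\lambda\,\widehat\rho\le1+\eta/8$ with probability tending to one. The argument based on (A.3) is unchanged.
- If $0<\zeta<\infty$, Condition 2 makes the pilot median at size $\ell$ of order $O_p(\sigma_j/\sqrt\ell)$. Condition 4 makes the one at size $\ell'$ of exact order $\sigma_j/\sqrt{\ell'}$. Hence $\widehat\rho=o_p(1)$. Condition 2 also gives $\widehat\omega_j(B_i)/\omega_j=O_p(1)$ for $i\ge1$, and $\widehat\omega_j(B_0)/\omega_j=1+o_p(1)$.
- If $\zeta=\infty$, then $\widehat\omega_j(B_i)/\omega_j=1+o_p(1)$ for $0\le i\le M$, while $\widehat\rho$ is bounded away from one.

In the last two cases, $N_{jk1}=0$ with probability tending to one, and then $U_{jk1}\le\kappa\le\pi_2/4$. Each case contradicts the failure of (A.2). ∎

**Proof of Proposition 1.** Given the responses, the null statistics $\sqrt{n_i}\,\widehat\omega_{ji}$ are independent. At sample size $m$ their density is
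$$
f_m(t)=b_m(1-t^2/m)^{(m-4)/2},\qquad0<t<\sqrt m,
$$
where $b_m\to\sqrt{2/\pi}$. Let $H_m$ be the survival function. We have
$$
-(\log f_m)'(t)=t+\frac{t(t^2-4)}{m-t^2},\qquad \frac1{n_2}-\frac1{n_1}\ge\frac1n .
$$
Integrating from $2$ gives $f_{n_2}(t)\le\varrho(t)f_{n_1}(t)$ for $t\ge2$, where $\varrho(t)=C\exp\{-(t^2-4)^2/(4n)\}$. Since $\varrho$ decreases, also $H_{n_2}(t)\le\varrho(t)H_{n_1}(t)$.

Choose $u$ with $\sqrt n\ll u^2\ll n\wedge\log p_0$. Then $\varrho(u)\to0$ and $p_0H_{n_1}(u)\ge p_0f_{n_1}(u+1)\to\infty$. Put
$$
v_n=\min\{p_0H_{n_1}(u),\ \varrho(u)^{-1/2}\}\to\infty,
$$
and choose $t\ge u$ with $p_0H_{n_1}(t)=v_n$. Then $p_0H_{n_2}(t)\le\varrho(u)^{1/2}\to0$.

Copies of $Y$ have $W_j>0$. So, with probability tending to one, no $W_j$ is at most $-t$, and at least $v_n/2$ null statistics satisfy $W_j\ge t$. REDS then selects all of the latter. Take $s_n=\sqrt{v_n}$. ∎

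**Proof of Proposition 2.** Give $\mathcal A$ the uniform prior on sets of size $s$. Given $\mathcal A$, the variables $G_j=n^{-1/2}\sum_iY_iX_{ji}$ are independent $N(\mu\mathbb I(j\in\mathcal A),1)$. The posterior is proportional to $\exp(\mu\sum_{j\in\mathcal A}G_j)$.

Fix $C>1$ and $\epsilon>0$. FDR control gives $\Pr(|\widehat{\mathcal S}|>Cs)\le\alpha C/(C-1)$. Put $t=\sqrt{2L}-\epsilon$ and $N=\#\{j:G_j>t\}$. Since $(p-s)\{1-\Phi(t)\}/s\to\infty$, we have $N/s\to\infty$ in probability.

The posterior inclusion probabilities sum to $s$ and are ordered as the $G_j$. Each index with $G_j\le t$ thus has inclusion probability at most $1\wedge(s/N)$. The prior average of the TPR is therefore at most
$$
\Phi(\mu-t)+C\,\mathbb E\{1\wedge(s/N)\}+\alpha C/(C-1).
$$
The middle term tends to zero. Letting $C\to\infty$ and $\epsilon\to0$ proves the first claim.

For the second, $\Pr(\min_{j\in\mathcal A}G_j>t)=\Phi(\mu-t)^s\to0$, as one sees by treating bounded and diverging $s$ separately. Suppose $|\widehat{\mathcal S}|\le Cs<N$, and consider the subsets of $\widehat{\mathcal S}$ of size $s$ that contain an index with $G_j\le t$.

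In each such subset, replace one such index by any of the at least $N-Cs$ unselected indices with $G_i>t$. This increases the posterior probability, and each resulting set arises at most $Cs$ times. The subsets considered thus have total posterior probability at most $Cs/(N-Cs)=o_p(1)$. Letting $C\to\infty$ completes the proof. ∎

**Proof of Proposition 3.** In Example 3.1, assume $\nu\le1$ without loss of generality. The sample correlation is a function of the sample mean $\bar V$ of $V=(x_j,y,x_j^2,y^2,x_jy)$. Its second derivatives are uniformly bounded within distance $1/4$ of $\mathbb EV$.

The linear term is the sample mean of $x_jy-\theta_j(x_j^2+y^2)/2$. Its Berry–Esseen error, with $2+\nu/2$ moments, is $O(m^{-\nu/4})$. By Markov's inequality, $\|\bar V-\mathbb EV\|^2\le m^{-3/4}$ with probability $1-O(m^{-1/4})$. On that event, $\sqrt m$ times the remainder is $O(m^{-1/4})$. Condition 3 follows with $\beta=\nu/4$.

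In Example 3.2, Hoeffding's decomposition gives a mean of bounded variables plus a centered remainder of variance $O(m^{-2})$. The remainder, multiplied by $\sqrt m$, exceeds $m^{-1/3}$ in absolute value with probability $O(m^{-1/3})$. The Berry–Esseen theorem gives Condition 3 with $\beta=1/3$. ∎

**Proof of Proposition 4.** In Example 3.3, condition on the labels, and let $m_\pm$ be the class sizes. For $j\in\mathbb H_0$, the law of $\sqrt{m_+m_-/m}\,\widehat\omega_{j,m}$ does not depend on $j$. By Smirnov's theorem, it tends to the continuous Kolmogorov law as $m_+\wedge m_-\to\infty$. Since $m_+/m-\pi=o_p(1)$, Assumption 1 follows.

For any $j$, the variables $K_\pm=\sqrt{m_\pm}\|\widehat F_{\pm j}-F_{\pm j}\|_\infty$ are conditionally independent, with $\Pr(2K_\pm^2>v)\le2e^{-v}$ (Massart 1990). The triangle and Cauchy–Schwarz inequalities give
$$
\sqrt m\,|\widehat\omega_{j,m}-\omega_j|/\sigma_j\le\{2+o_p(1)\}(K_+^2+K_-^2)^{1/2}.
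$$
So Condition 2 holds with $\Psi(t)=Q_2\{(t^2/2-\log4)_+\}$.

In Example 3.4, take any sequences $j=j_n$ and $m\to\infty$. By tightness, Skorokhod's representation and uniform integrability, every subsequence has a further one along which $(x_j,y)$ can be coupled to converge in $L^2$. The limit $(x^*,y^*)$ has unit variances.

Since $\|\phi(u)-\phi(v)\|^2=|u-v|$, the images under $\phi$ converge in $L^4$, and the tensors $\xi$ converge in $L^2$. Normalized centered sums of independent coupled tensors then differ by $o(1)$ in $L^2$, uniformly in $m$. Empirical centering changes $\widehat\Sigma$ by $O_p(1/m)$. The central limit theorem in Hilbert space therefore gives
$$
\sqrt m(\widehat\Sigma_{x_jy}-\Sigma_{x_jy})\xrightarrow{d}G,
$$
where $G$ is centered Gaussian with the covariance of $\xi_{x^*y^*}$. Likewise $d_j\to d^*>0$, $\widehat d_j/d_j=1+o_p(1)$, and $\Lambda_j\to\Lambda^*\ge c$.

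For null $j$, both $\sqrt m\,\widehat\omega_{j,m}$ and $\sqrt n\,\widehat\omega_{j,n}$ converge in law to $\|G\|/d^*$, whose distribution function is continuous. Pólya's theorem gives Assumption 1, with $\mathcal N_j=\sqrt n\,\widehat\omega_{j,n}$.

For any $j$,
$$
|\widehat\omega_{j,m}-\omega_j|\le\|\widehat\Sigma_{x_jy}-\Sigma_{x_jy}\|/\widehat d_j+\omega_j\,|d_j/\widehat d_j-1| .
$$
Jensen's inequality gives $\mathbb E\|\phi(x^*)-\mathbb E\phi(x^*)\|^4\le2$, and the same holds for $y^*$. Hence $\mathbb E\|G\|^2\le2$. The Gaussian concentration inequality $\Pr(\|G\|\ge\mathbb E\|G\|+u\sqrt{\Lambda^*})\le e^{-u^2/2}$ now yields Condition 2 with $\Psi(t)=\exp\{-(t-\sqrt{2/c})_+^2/2\}$. ∎
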